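\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathsf{E}}\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathsf{C}}\newcommand{\FF}{\mathsf{F}}
\newcommand{\GG}{\mathsf{G}}\newcommand{\II}{\mathsf{I}}
\newcommand{\HH}{\mathbb{H}}\newcommand{\R}{\mathfrak{R}}
\newcommand{\PP}{\mathcal{P}}\newcommand{\DD}{\mathcal{D}}
\newcommand{\face}{\mathcal{F}}
\newcommand{\nT}{n_{\mathrm{T}}}\newcommand{\nR}{n_{\mathrm{R}}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
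\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Uniform Capacity Bounds and the Exact Range of the High-SNR Formula
for MIMO-OWC Channels Under an Average-Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang \emph{et al.} recently found the high signal-to-noise ratio (SNR) capacity
of a fixed multiple-input multiple-output (MIMO) optical wireless channel with a
total average-power constraint. We strengthen this limit to estimates that hold
for every channel matrix and every SNR. A nonnegative basis pursuit denoising
problem yields one explicit function that determines the capacity to within
$r/2$ nats, where $r$ is the rank. It also determines the capacity to within a
factor $22+5\log\log(40\nT)$ in power, where $\nT$ is the number of transmit
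apertures, and the order $\log\log\nT$ is optimal for this function. The same
function gives the error of the high-SNR formula to within a factor of four in
every dimension. Along any sequence of channels, this error vanishes if and only
if the SNR outgrows the surface-to-volume ratio of the convex hull of the origin
and the channel columns. Our upper bound is also tight at low SNR, which settles
the question left open by Yang \emph{et al.}
\end{abstract}

\begin{IEEEkeywords}
Channel capacity, optical intensity channel, average-power constraint, MIMO,
basis pursuit denoising, constant gap.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{ptical} wireless communication (OWC) carries data on the
intensity of light, in indoor visible light links as well as in outdoor
free-space links. An intensity cannot be negative, and eye safety and energy
budgets limit its mean. The standard model is therefore a Gaussian channel with
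nonnegative inputs and a first-moment constraint. No closed form is known for
its capacity, even with one aperture at each end.

For the single-input single-output (SISO) channel, both extreme regimes are
understood. Write $\EE$ for the SNR, that is, the average power divided by the
standard deviation of the noise. Lapidoth, Moser, and Wigger \cite{LMW} found
the high-SNR capacity by pairing an exponential input with a duality bound. They
also showed that on-off keying achieves
$(1+o(1))\EE\sqrt{\frac12\log(1/\EE)}$ as $\EE\to0$. Li \cite{Li25} proved the
matching converse.

For MIMO channels, the high-SNR capacity was obtained in \cite{MMWW,CRA} when
the matrix has full column rank or a single row. Li \emph{et al.} \cite{LMWW}
treated general matrices under an additional peak constraint. Without a peak
constraint, the best result is due to Yang \emph{et al.} \cite{Yang}. They used
nonnegative basis pursuit (NN-BP) to split the image cone into subcones generated
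by square submatrices $\HH_{\mathcal I}$ of the channel matrix. For a fixed
matrix of full row rank $\nR$, they proved \cite[Thm.~3]{Yang} that
\begin{equation}\label{eq:yang}
\CC=\nR\log\EE+\log\sum_{\mathcal I}|\det\HH_{\mathcal I}|
+\frac{\nR}{2}\log\frac{e}{2\pi\nR^2}+o(1),\qquad \EE\to\infty .
\end{equation}

This limit does not say at which SNR the formula becomes accurate. The
finite-SNR bounds behind it can be arbitrarily far apart, already for
$2\times2$ matrices at a fixed SNR (Example~\ref{ex:ill}). This matters because
line-of-sight optical matrices are often ill conditioned. The low-SNR regime is
posed as an open problem in \cite{Yang}. We address these questions by replacing
the equality constraint of NN-BP with a quadratic penalty, which gives the
nonnegative form of basis pursuit denoising (NN-BPDN) \cite{CDS}.

The closest related approach comes from universal coding. The density that we
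attach to NN-BPDN is a normalized maximum likelihood density with an $\ell_1$
``luckiness'' function \cite{Grunwald,MY}. For a hard constraint on the mean,
Mourtada \cite{Mourtada} identified the corresponding normalizer with the Wills
functional. He also described its logarithm and the capacity up to constant
factors, through covering numbers and local Gaussian widths. It is standard that
such a normalizer bounds capacity from above. Here we prove matching lower
bounds under the average-power constraint, and a smaller upper bound that is
tight at both ends of the SNR range. The sources of individual techniques are
given where they are used.

Our contributions are the following.
\begin{itemize}
\item \emph{Denoising Input:} NN-BPDN defines a sparse input whose number of lit
apertures adapts to the matrix and the SNR; see Lemmas~\ref{lem:bpdn}
and~\ref{lem:input} and Proposition~\ref{prop:F}.
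\item \emph{Uniform Capacity Bounds:} We determine the capacity to within half a
nat per dimension, and to within a factor $O(\log\log\nT)$ in power; see
Theorems~\ref{thm:lb} and~\ref{thm:ub}.
\item \emph{High-SNR Error:} We determine the $o(1)$ term in \eqref{eq:yang} to
within a factor of four, and give a necessary and sufficient condition for it to
vanish; see Theorem~\ref{thm:high}.
\item \emph{Low-SNR Asymptotics:} We find the leading term of the capacity for
every matrix; see Theorem~\ref{thm:low}.
\end{itemize}

Sec.~\ref{sec:model} fixes the model and Sec.~\ref{sec:bpdn} studies NN-BPDN.
Sec.~\ref{sec:main} states the main results, Sec.~\ref{sec:low} treats low SNR,
Sec.~\ref{sec:ex} gives examples, and Sec.~\ref{sec:end} concludes. The proofs
are in the appendices.

\emph{Notation:} Vectors are bold and matrices are blackboard bold. Logarithms
are natural. We write $\II$, $\mathsf H$, $\mathsf h$, $\mathsf D$, and $\E$ for
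mutual information, entropy, differential entropy, relative entropy, and
expectation. The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathcal B$,
and $\Vol_k$ is $k$-dimensional volume, with $\Vol_0$ the counting measure. The
standard Gaussian tail function is $Q$.

\section{Channel Model}\label{sec:model}

With $\nT$ transmit and $\nR$ receive apertures, the output is
\begin{equation}
\bY=\HH\bX+\bZ,\qquad \HH=(\bh_1,\dots,\bh_{\nT}),
\end{equation}
where $\bZ\sim\mathcal N(\mathbf 0,\sigma^2\mathbb I)$ is independent of $\bX$.
We measure power in units of $\sigma$, so that $\sigma=1$. The capacity is
\begin{equation}
\CC(\EE)=\sup\bigl\{\II(\bX;\bY):\ \bX\in\R_+^{\nT},\ \E\|\bX\|_1\le\EE\bigr\},
\qquad \EE>0 .
\end{equation}
It is nondecreasing and concave in $\EE$.

We allow any nonzero real matrix $\HH$ and denote its rank by $r$. The
projection of $\bY$ onto the column space is a sufficient statistic. After
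choosing an orthonormal basis of that space, we may assume that $\nR=r$. Thus
the cases $\nT\ge\nR$ and $\nT<\nR$ are treated together. Define
\begin{equation}
h_{\max}=\max_i\|\bh_i\|,\qquad \PP=\conv\{\mathbf 0,\bh_1,\dots,\bh_{\nT}\},
\qquad V_\PP=\Vol_r(\PP),\qquad S_\PP=\Vol_{r-1}(\partial\PP),
\end{equation}
and
\begin{equation}\label{eq:Cinf}
\CC_\infty(\EE)=r\log\EE+\log(r!\,V_\PP)+\frac r2\log\frac{e}{2\pi r^2}.
\end{equation}
The subcones of \cite[Lem.~1]{Yang} cut $\PP$ into simplices of volume
$|\det\HH_{\mathcal I}|/r!$. Hence $\CC_\infty$ is the asymptote in
\eqref{eq:yang}. If $\HH$ has full column rank, then
$r!\,V_\PP=\det(\HH^{\mathsf T}\HH)^{1/2}$, and $\CC_\infty$ is the asymptote in
\cite[Thm.~4]{Yang}.

\section{Nonnegative Basis Pursuit Denoising}\label{sec:bpdn}

For $\lambda>0$ and $\by\in\R^r$, the NN-BPDN problem is
\begin{equation}\label{eq:bpdn}
\psi_\lambda(\by)=\min_{\bx\in\R_+^{\nT}}
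\Bigl\{\tfrac12\|\by-\HH\bx\|^2+\lambda\|\bx\|_1\Bigr\}.
\end{equation}
Unlike NN-BP, it is feasible for every $\by$. Its solution is governed by the
polyhedron
\begin{equation}
\DD_\lambda=\{\bu\in\R^r:\ \ip{\bh_i}{\bu}\le\lambda\text{ for all }i\}.
\end{equation}
Let $\bu_\lambda(\by)$ be the point of $\DD_\lambda$ nearest to $\by$, and let
$\bv_\lambda(\by)=\by-\bu_\lambda(\by)$. We will often use the fact that
\begin{equation}\label{eq:dual}
\ip{\bu}{\HH\bx}\le\lambda\|\bx\|_1,\qquad \bu\in\DD_\lambda,\ \bx\in\R_+^{\nT}.
\end{equation}

\subsection{Two Examples of Solutions}

\begin{exam}\label{ex:siso}
For $\HH=(1)$ we have $\DD_\lambda=(-\infty,\lambda]$, and the minimizer is
$(y-\lambda)^+$. The line splits into a cell where the aperture is dark and a
cell where it is lit. The integrals of $e^{-\psi_\lambda}/\sqrt{2\pi}$ over the
two cells are $b_0=1-Q(\lambda)$ and
$b_1=e^{-\lambda^2/2}/(\sqrt{2\pi}\lambda)$.\hfill$\blacklozenge$
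\end{exam}

\begin{exam}
Take $\HH=(2,2,1;\,1,2,2)$, as in \cite[Ex.~2]{Yang}. Then $\DD_\lambda$ has
three edges and the two vertices $(\lambda/2,0)$ and $(0,\lambda/2)$, so the
plane splits into six cells. No aperture is lit on $\DD_\lambda$, and one is lit
on the cell attached to each edge. The cells attached to the vertices are
translates of the two NN-BP subcones.\hfill$\blacklozenge$
\end{exam}

\subsection{Characterization of General NN-BPDN Solutions}

Let $\face$ be a nonempty face of $\DD_\lambda$, possibly $\DD_\lambda$ itself.
Call $\bh_i$ \emph{active} on $\face$ if $\ip{\bh_i}{\bu}=\lambda$ throughout
$\face$. Let $\mathcal N_\face$ be the cone generated by the active columns, and
let $\PP_\face$ be the convex hull of these columns and the origin. Let
$k_\lambda(\by)=r-\dim\face$, where $\face$ is the face whose relative interior
contains $\bu_\lambda(\by)$. For $0\le k\le r$, put
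\begin{equation}\label{eq:bk}
b_k(\lambda)=\sum_{\face:\ \dim\face=r-k}
\frac{k!\,\Vol_k(\PP_\face)}{(\sqrt{2\pi}\,\lambda)^k}
\int_\face\frac{e^{-\|\bu\|^2/2}}{(2\pi)^{(r-k)/2}}\,d\Vol_{r-k}(\bu).
\end{equation}
If the active columns form a matrix $\HH_{\mathcal I}$ of full column rank, then
$k!\,\Vol_k(\PP_\face)=\det(\HH_{\mathcal I}^{\mathsf T}\HH_{\mathcal I})^{1/2}$.
So \eqref{eq:bk} is a weighted version of the determinant sum in
\eqref{eq:yang}, taken over sets of $k$ apertures.

The first two parts of the next lemma are the known geometry of the lasso
\cite{TT}, written for nonnegative coefficients.

\begin{lem}[NN-BPDN Result]\label{lem:bpdn}
Write $\bu=\bu_\lambda(\by)$ and $\bv=\bv_\lambda(\by)$.
\begin{itemize}
\item \emph{Part I:} The maps $\bu_\lambda$ and $\bv_\lambda$ are $1$-Lipschitz.
Almost everywhere, the Jacobian of $\bv_\lambda$ is an orthogonal projector
$\mathbb P(\by)$ of rank $k_\lambda(\by)$.
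\item \emph{Part II:} Problem \eqref{eq:bpdn} has a measurable minimizer
$\bx_\lambda(\by)$ with at most $k_\lambda(\by)$ nonzero entries, and
\begin{equation}\label{eq:kkt}
\HH\bx_\lambda(\by)=\bv,\qquad \lambda\|\bx_\lambda(\by)\|_1=\ip{\bu}{\bv},\qquad
\psi_\lambda(\by)=\tfrac12\|\bu\|^2+\ip{\bu}{\bv},\qquad
\nabla\psi_\lambda(\by)=\bu .
\end{equation}
\item \emph{Part III:} For $\alpha>0$ and $0\le k\le r$,
\begin{equation}\label{eq:scale}
(2\pi)^{-r/2}\int_{\{k_\lambda(\by)=k\}}
e^{-\|\bu\|^2/2-\alpha\ip{\bu}{\bv}}\,d\by=\alpha^{-k}b_k(\lambda).
\end{equation}
\end{itemize}
\end{lem}

Define
\begin{equation}
\Lambda(\lambda)=\log\sum_{k=0}^r b_k(\lambda),\qquad
q_\lambda(\by)=(2\pi)^{-r/2}e^{-\psi_\lambda(\by)-\Lambda(\lambda)} .
\end{equation}
By \eqref{eq:scale} with $\alpha=1$, $q_\lambda$ is a probability density. Draw
$\bW\sim q_\lambda$ independently of $\bZ$, and set
\begin{equation}\label{eq:input}
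\bX_\lambda=\bx_\lambda(\bW),\qquad \bV=\HH\bX_\lambda=\bv_\lambda(\bW),\qquad
\bU=\bu_\lambda(\bW),\qquad K=k_\lambda(\bW),\qquad \delta(\lambda)=\E K .
\end{equation}
We call $\bX_\lambda$ the \emph{denoising input}.

\begin{lem}[Denoising Input]\label{lem:input}
For every Lipschitz map $\bg:\R^r\to\R^r$ and every $\bx\in\R_+^{\nT}$,
\begin{align}
\E\ip{\bU}{\bg(\bW)}&=\E\dv\bg(\bW),\label{eq:stein}\\
\lambda\,\E\|\bX_\lambda\|_1=\E\ip{\bU}{\bV}&=\delta(\lambda)
\le\nT e^{-\lambda^2/(2h_{\max}^2)},\label{eq:delta}\\
\E\|\bv_\lambda(\HH\bx+\bZ)-\HH\bx\|^2&\le\delta(\lambda)+2\lambda\|\bx\|_1 .
\label{eq:risk}
\end{align}
\end{lem}

Both lemmas are proved in Appendix~\ref{app:bpdn}.

\section{Main Results}\label{sec:main}

All statements in this section hold for every $\HH\ne0$ and every $\EE>0$. With
$\theta=2/\sqrt e$, define
\begin{equation}\label{eq:FG}
\FF(\EE)=\inf_{\lambda>0}\Bigl\{\lambda\EE+\log\sum_{k=0}^r b_k(\lambda)\Bigr\},
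\qquad
\GG(\EE)=\inf_{\lambda>0}\Bigl\{\frac{\lambda\EE}{2}
+\log\sum_{k=0}^r\theta^k b_k(\lambda)\Bigr\}.
\end{equation}
The next proposition is proved in Appendix~\ref{app:prop}, and the theorems in
Appendix~\ref{app:cap}.

\begin{prop}\label{prop:F}
The infimum defining $\FF(\EE)$ is attained at a unique $\lambda$. For this
$\lambda$ we have $\E\|\bX_\lambda\|_1=\EE$, so that
\begin{equation}
d(\EE):=\lambda\EE=\E K\in(0,r].
\end{equation}
Moreover,
\begin{align}
\FF(\EE/2)&\le\FF(\EE)-d(\EE)/2,\label{eq:half}\\
\FF(\EE/2)&\le\GG(\EE)\le\min\{\FF(\EE),\ \FF(\EE/2)+r\log\theta\}.\label{eq:GF}
\end{align}
\end{prop}

Thus $d(\EE)$ is the mean number of dimensions in use. The denoising input and
its rescalings give the following rates.

\begin{thm}[Lower Bounds]\label{thm:lb}
With $a=22+5\log\log(40\nT)$,
\begin{align}
\CC(\EE)&\ge\FF(\EE)-\tfrac12\min\{r,\ 5d(\EE)\},\label{eq:lbadd}\\
\CC(\EE)&\ge\FF(\EE/a).\label{eq:lbpow}
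\end{align}
\end{thm}

The converse follows from duality with a reweighted version of $q_\lambda$.

\begin{thm}[Upper Bound]\label{thm:ub}
\begin{equation}
\CC(\EE)\le\GG(\EE)\le\FF(\EE).
\end{equation}
\end{thm}

These bounds control the error of the high-SNR formula from both sides.

\begin{thm}[High-SNR Error]\label{thm:high}
Let
\begin{equation}
\Gamma(\EE)=\FF(\EE)-\frac r2-\CC_\infty(\EE),\qquad
\rho=\frac{S_\PP}{\EE\,V_\PP}.
\end{equation}
Then
\begin{equation}\label{eq:high}
\frac{\min\{1,\rho^2\}}{11}\le\Gamma(\EE)\le\CC(\EE)-\CC_\infty(\EE)
\le\GG(\EE)-\CC_\infty(\EE)
\le\min\bigl\{4\Gamma(\EE),\ \sqrt{2\pi}\,\rho+2\rho^2\bigr\}.
\end{equation}
In particular, along any sequence of matrices and SNRs, of arbitrary dimensions,
$\CC-\CC_\infty\to0$ if and only if $\rho\to0$.
\end{thm}

\begin{rmk}
Fixing $\HH$ and letting $\EE\to\infty$ in \eqref{eq:high} recovers the limits
in \cite[Thms.~3 and~4]{Yang}. It also shows that $\GG$ and $\FF-r/2$ are both
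tight at high SNR, so the term $r/2$ in \eqref{eq:lbadd} cannot be reduced. The
alternative gap $\frac52d(\EE)$ is the better one when few dimensions are in
use. The factor $a$ is below $37$ for up to $10^6$ transmit
apertures.\hfill$\blacklozenge$
\end{rmk}

\section{Extension to Low SNR}\label{sec:low}

The bound $\GG$ is also tight as the SNR vanishes. For $\HH=(1)$, the capacity
limit below is the result of \cite{LMW,Li25}. The proof is in
Appendix~\ref{app:cap}.

\begin{thm}[Low-SNR Asymptotics]\label{thm:low}
For every fixed $\HH\ne0$,
\begin{equation}
\lim_{\EE\to0}\frac{\CC(\EE)}{\EE\sqrt{\log(1/\EE)}}
=\lim_{\EE\to0}\frac{\GG(\EE)}{\EE\sqrt{\log(1/\EE)}}
=\frac{h_{\max}}{\sqrt2}.
\end{equation}
The limit is achieved by on-off keying on a strongest aperture.
\end{thm}

\section{Examples and Comparisons}\label{sec:ex}

\begin{exam}[An ill-conditioned channel]\label{ex:ill}
Fix $\EE$, take $\HH=\operatorname{diag}(1,\epsilon)$, and let $\epsilon\to0$.
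The lower bound of \cite[Thm.~1]{Yang} tends to zero. Each upper bound of
\cite[Thm.~2]{Yang} is at least
\[
\inf_{\nu>0}\Bigl\{\log\frac{\epsilon\nu^2}{2\pi e}
+\frac{1}{\sqrt{2\pi}\,\epsilon\nu}\Bigr\}=\log\frac1\epsilon-O(1),
\]
and so diverges. Theorems~\ref{thm:lb} and~\ref{thm:ub} leave a gap of at most
one nat for all $\epsilon$ and $\EE$.\hfill$\blacklozenge$
\end{exam}

\begin{exam}[Onset of the high-SNR regime]
For $\HH=\mathbb I_n$ we have $\rho=n(n+\sqrt n)/\EE$. The error in
\eqref{eq:yang} therefore vanishes exactly when $\EE/n^2\to\infty$. For the
$2\times4$ indoor channel of \cite[Table~I]{Yang}, $\PP$ is a quadrilateral with
$V_\PP\approx1.633\cdot10^{-12}$ and $S_\PP\approx1.329\cdot10^{-5}$. This gives
$\rho\approx54/(h_{\max}\EE)$, so the error is below $0.1$ nat once
$h_{\max}\EE\ge1500$.\hfill$\blacklozenge$
\end{exam}

\begin{exam}[The order $\log\log\nT$ is necessary]\label{ex:box}
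Let the $\nT=2^n$ columns be the vertices of the box $\prod_{i=1}^n[0,1/i]$.
Such boxes are classical test cases for entropy bounds on Gaussian processes.

Given an input of power at most $1$, let $T=\lceil\|\bX\|_1\rceil$. Since
$\E T\le2$, we have $\mathsf H(T)\le\log(27/4)$. Given $T$, the $i$th entry of
$\HH\bX$ lies in $[0,T/i]$ and has variance at most $T^2/(4i^2)$. Using
$\int_0^\infty\frac12\log(1+c^2/s^2)\,ds=\pi c/2$, we get
\[
\II(\bX;\bY)\le\mathsf H(T)+\E\sum_{i=1}^n\frac12\log\Bigl(1+\frac{T^2}{4i^2}\Bigr)
\le\log\frac{27}{4}+\frac\pi2<3.5 .
\]

Next, Jensen's inequality gives
$\Lambda(\lambda)\ge\E[\frac12\|\bZ\|^2-\psi_\lambda(\bZ)]$. Bound
$\psi_\lambda(\bZ)$ by putting power $\EE$ on the column whose $i$th entry is
$1\{Z_i>0\}/i$. This yields
\[
\FF(\EE)\ge\frac{\EE\log n}{\sqrt{2\pi}}-\frac{\EE^2}{2}.
\]
Suppose that $\GG(1/a')\le\CC(1)$ for some $a'\ge1$. Then $\FF(1/(2a'))\le3.5$
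by \eqref{eq:GF}, and hence $a'\ge\frac1{19}\log\log_2\nT$. So the order of $a$
in \eqref{eq:lbpow} is optimal, even with $\GG$ in place of
$\FF$.\hfill$\blacklozenge$
\end{exam}

\section{Conclusions}\label{sec:end}

NN-BPDN turns the high-SNR limit of \cite{Yang} into a description of the
capacity that is uniform in the channel matrix and the SNR. It identifies the
range in which the high-SNR formula is accurate, and it gives the low-SNR
capacity. We have not optimized the numerical constants, and we do not claim
that our bounds beat those of \cite{Yang} at every single SNR.
Example~\ref{ex:box} limits only the functions $\FF$ and $\GG$. We do not know
whether an equally explicit expression attains a constant factor in power.

\appendices

\section{Derivation of the NN-BPDN Results}\label{app:bpdn}

\subsection{Proof of Lemma~\ref{lem:bpdn}}

We use three standard facts about projection onto a closed convex set. First,
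$\bu=\bu_\lambda(\by)$ if and only if $\bu\in\DD_\lambda$ and $\by-\bu$ lies in
the normal cone at $\bu$. Second, $\bu_\lambda$ and $\bv_\lambda$ are
$1$-Lipschitz. Third, $\nabla\frac12\|\bv_\lambda\|^2=\bv_\lambda$.

On the relative interior of a face $\face$, the normal cone is
$\mathcal N_\face$. Its span is the orthogonal complement of the direction space
of $\face$. Hence the cells $\operatorname{relint}\face+\mathcal N_\face$
partition $\R^r$, and each is an orthogonal product with coordinates
$(\bu,\bv)$. In the interior of a cell, the Jacobian of $\bv_\lambda$ is the
projector onto the span of $\mathcal N_\face$. This proves Part~I.

By Carath\'eodory's theorem, $\bv$ is a nonnegative combination of linearly
independent active columns. Take the first such set of columns in a fixed order,
and let $\bx_\lambda(\by)$ be the coefficient vector. It has at most
$k_\lambda(\by)$ nonzero entries, and
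$\ip{\bu}{\bv}=\lambda\|\bx_\lambda(\by)\|_1$. For any $\bx\in\R_+^{\nT}$,
\eqref{eq:dual} gives
\[
\tfrac12\|\by-\HH\bx\|^2+\lambda\|\bx\|_1
\ge\ip{\bu}{\by-\HH\bx}-\tfrac12\|\bu\|^2+\ip{\bu}{\HH\bx}
=\tfrac12\|\bu\|^2+\ip{\bu}{\bv},
\]
with equality at $\bx_\lambda(\by)$. The right side equals
$\frac12\|\by\|^2-\frac12\|\bv\|^2$, whose gradient is $\bu$. This proves
Part~II.

For $\bu\in\face$ and $s>0$, the set
$\{\bv\in\mathcal N_\face:\ip{\bu}{\bv}\le\lambda s\}$ equals $s\PP_\face$.
Therefore, if $\dim\face=r-k$,
\[
\int_{\mathcal N_\face}e^{-\alpha\ip{\bu}{\bv}}\,d\Vol_k(\bv)
=\frac{k!\,\Vol_k(\PP_\face)}{(\alpha\lambda)^k}.
\]
Integrating over $\bu$ and summing over faces proves Part~III.

\subsection{Proof of Lemma~\ref{lem:input}}

Let $c=\lambda/h_{\max}$. We have $\lambda\|\bx\|_1\ge c\|\HH\bx\|$ and
$\frac12\|\by-\HH\bx\|^2\ge c\|\by-\HH\bx\|-c^2/2$. Thus
$\psi_\lambda(\by)\ge c\|\by\|-c^2/2$, and $q_\lambda$ decays exponentially.
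Since $\nabla q_\lambda=-q_\lambda\bu_\lambda$, integration by parts gives
\eqref{eq:stein}. Taking $\bg=\bv_\lambda$ and using \eqref{eq:kkt} gives the
equalities in \eqref{eq:delta}.

Because $\nabla\psi_\lambda$ is $1$-Lipschitz,
\[
\psi_\lambda(\by-\mathbf s)\le\psi_\lambda(\by)-\ip{\mathbf s}{\bu_\lambda(\by)}
+\tfrac12\|\mathbf s\|^2 .
\]
Negating, exponentiating, and integrating over $\by$ gives
$\E e^{\ip{\mathbf s}{\bU}}\le e^{\|\mathbf s\|^2/2}$. Now $K$ is at most the
number of indices with $\ip{\bh_i}{\bU}=\lambda$. The Chernoff bound for each
index gives the inequality in \eqref{eq:delta}.

To prove \eqref{eq:risk}, we interpolate between $\bU$ and $\bZ$. This follows
the Stein kernel method of \cite{LNP}, with a kernel of the kind constructed by
Fathi \cite{Fathi}. For $t>0$, the map
$\by\mapsto\E\bv_\lambda(\by+\sqrt t\,\bZ)$ is smooth and Lipschitz. Its Jacobian is
\begin{equation}\label{eq:M}
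\mathbb M_t(\by)=\E\,\mathbb P(\by+\sqrt t\,\bZ),\qquad
0\preceq\mathbb M_t(\by)\preceq\mathbb I .
\end{equation}
Put $\bar\bx=\HH\bx$, and define
\[
\mathbf T_t=\bar\bx+\sqrt{1-t}\,\bU+\sqrt t\,\bZ,\qquad
\phi(t)=\E\|\bv_\lambda(\mathbf T_t)\|^2,\qquad 0\le t\le1 .
\]
The function $\phi$ is continuous. For $0<t<1$, write
$\mathbb M=\mathbb M_t(\bar\bx+\sqrt{1-t}\,\bU)$. Then
\begin{align*}
\phi'(t)&=\frac{\E\ip{\bZ}{\bv_\lambda(\mathbf T_t)}}{\sqrt t}
-\frac{\E\ip{\bU}{\bv_\lambda(\mathbf T_t)}}{\sqrt{1-t}}\\
&=\E\tr\mathbb M-\E\tr\bigl[\mathbb M(\mathbb I-\mathbb P(\bW))\bigr]
=\E\tr\bigl[\mathbb M\,\mathbb P(\bW)\bigr]\le\delta(\lambda).
\end{align*}
For the first term we used Gaussian integration by parts. For the second we
averaged over $\bZ$ and applied \eqref{eq:stein}, noting that $\bu_\lambda$ has
Jacobian $\mathbb I-\mathbb P$.

Since $\bU\in\DD_\lambda$ and $\|\bv_\lambda\|$ is the distance to
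$\DD_\lambda$, we have $\phi(0)\le\|\bar\bx\|^2$. Hence
$\E\|\bv_\lambda(\bar\bx+\bZ)\|^2\le\|\bar\bx\|^2+\delta(\lambda)$. Also, by
\eqref{eq:dual},
\[
\E\ip{\bv_\lambda(\bar\bx+\bZ)}{\bar\bx}
=\|\bar\bx\|^2-\E\ip{\bu_\lambda(\bar\bx+\bZ)}{\bar\bx}
\ge\|\bar\bx\|^2-\lambda\|\bx\|_1 .
\]
Expanding the square in \eqref{eq:risk} and inserting these two bounds finishes
the proof.

\section{Proof of Proposition~\ref{prop:F}}\label{app:prop}

The function $\lambda\mapsto\psi_\lambda(\by)$ is concave and nondecreasing. It
has the supergradient $\|\bx_\lambda(\by)\|_1\le\|\by\|^2/(2\lambda)$. This
supergradient is continuous in $\lambda$, by \eqref{eq:kkt} and
$\bu_\lambda(\by)=\lambda\bu_1(\by/\lambda)$, so it is the derivative. Dominated
convergence gives
\begin{equation}\label{eq:Lprime}
\Lambda'(\lambda)=-\E\|\bX_\lambda\|_1=-\delta(\lambda)/\lambda<0 .
\end{equation}
For $\lambda_1\ne\lambda_2$, the difference $\psi_{\lambda_1}-\psi_{\lambda_2}$
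vanishes at the origin but not identically. H\"older's inequality then shows
that $\Lambda$ is strictly convex.

As $\lambda\to0$, $\psi_\lambda$ decreases to $0$ on the cone $\HH\R_+^{\nT}$,
which has infinite volume, so $\Lambda\to\infty$. As $\lambda\to\infty$,
$\psi_\lambda(\by)$ increases to $\|\by\|^2/2$, so $\Lambda\to0$. Thus
$\lambda\EE+\Lambda(\lambda)$ has a unique minimizer, and
$\E\|\bX_\lambda\|_1=\EE$ there by \eqref{eq:Lprime}. Using the same $\lambda$
in the definition of $\FF(\EE/2)$ gives \eqref{eq:half}.

Since $1\le\theta^k\le\theta^r$, we have
$\FF(\EE/2)\le\GG(\EE)\le\FF(\EE/2)+r\log\theta$. Finally, fix any $\lambda>0$
and insert $\bx_{2\lambda}(\by)$ into \eqref{eq:bpdn}. By \eqref{eq:kkt},
\[
\psi_\lambda\le\tfrac12\|\bu_{2\lambda}\|^2
+\tfrac12\ip{\bu_{2\lambda}}{\bv_{2\lambda}} .
\]
Now \eqref{eq:scale} with $\alpha=\frac12$ gives
$\sum_k2^kb_k(2\lambda)\le e^{\Lambda(\lambda)}$. As $\theta\le2$, this proves
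$\GG\le\FF$.

\section{Derivation of the Capacity Results}\label{app:cap}

Replacing $(\HH,\EE)$ by $(\HH/h_{\max},h_{\max}\EE)$ leaves $\CC$, $\FF$,
$\GG$, $d$, $\CC_\infty$, and $\rho$ unchanged. We therefore assume that
$h_{\max}=1$ in this appendix. We begin with estimates for small powers.

\begin{lem}\label{lem:small}
Let $\EE\le1/16$, $\mu=\sqrt{2\log(\nT/\EE)}$, $\xi=\sqrt{2\log(1/\EE)}$, and
$\tau\ge0$. Then
\begin{gather}
\FF(\EE)\le\EE\sqrt{2\log(e\nT/\EE)},\qquad
\GG(\EE)\le\EE\Bigl(\frac\mu2+1+\theta^r\Bigr),\label{eq:smallub}\\
\CC(\EE)\ge\frac{\EE}{\xi+\tau}\Bigl((1-Q(\tau))\log\frac1\EE-\log2\Bigr).
\label{eq:ook}
\end{gather}
\end{lem}

\begin{IEEEproof}
Note that $\mu\ge\xi\ge2$. By \eqref{eq:delta}, $\delta(\mu)\le\EE$. By
\eqref{eq:Lprime} and \eqref{eq:delta},
\[
\Lambda(\mu)=\int_\mu^\infty\frac{\delta(s)}{s}\,ds
\le\frac{\nT}{\mu^2}\int_\mu^\infty se^{-s^2/2}\,ds=\frac{\EE}{\mu^2}.
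\]
Hence $\FF(\EE)\le\EE(\mu+\mu^{-2})\le\EE\sqrt{\mu^2+2}$. For $\lambda=\mu$ we
also have
\[
\log\sum_k\theta^kb_k(\mu)=\Lambda(\mu)+\log\E\theta^K
\le\Lambda(\mu)+\theta^r\delta(\mu).
\]
This proves \eqref{eq:smallub}.

For \eqref{eq:ook} we use on-off keying, as in \cite{LMW}. Choose $i$ with
$\|\bh_i\|=1$. Send amplitude $\xi+\tau$ on aperture $i$ with probability
$p=\EE/(\xi+\tau)\le\EE/2$, and send nothing otherwise. The event
$\{\ip{\bh_i}{\bY}>\xi\}$ has probability at most $p+Q(\xi)\le\EE$. Given that
the aperture is on, it has probability $1-Q(\tau)$. By data processing,
\[
\II(\bX;\bY)\ge p\,\mathsf D(P_{\bY|\mathrm{on}}\|P_{\bY})
\ge p\bigl((1-Q(\tau))\log(1/\EE)-\log2\bigr).
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Take $\lambda$ from Proposition~\ref{prop:F}, write $d=d(\EE)$, and use the
variables in \eqref{eq:input}. By \eqref{eq:kkt} and \eqref{eq:delta},
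\[
\mathsf h(\bW)=\tfrac r2\log2\pi+\Lambda(\lambda)+\E\psi_\lambda(\bW)
=\tfrac r2\log2\pi+\FF(\EE)+\tfrac12\E\|\bU\|^2 .
\]
Let $\bY'$ be an observation such that $\bW\to\bV\to\bY'$ is a Markov chain, and
let $\mathbf m$ be a square-integrable function of $\bY'$. Since $\bV$ is a
function of $\bW$, we have $\II(\bV;\bY')=\II(\bW;\bY')$. Comparing the
conditional law of $\bW$ with $\mathcal N(\mathbf m,\mathbb I)$ gives
$\mathsf h(\bW|\bY')\le\frac r2\log2\pi+\frac12\E\|\bW-\mathbf m\|^2$. As
$\bW=\bU+\bV$, it follows that
\begin{equation}\label{eq:basic}
\FF(\EE)\le\II(\bV;\bY')+\E\ip{\bU}{\bV-\mathbf m}
+\tfrac12\E\|\bV-\mathbf m\|^2 .
\end{equation}

\emph{Step 1: The additive bounds.} Let $\bY'=\bV+\bZ$, so that
$\II(\bV;\bY')\le\CC(\EE)$. The choice $\mathbf m=\bY'$ in \eqref{eq:basic} gives
$\FF(\EE)\le\CC(\EE)+r/2$.

Now choose $\mathbf m=\bv_\lambda(\bY')$. Averaging \eqref{eq:risk} over
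$\bX_\lambda$ gives $\E\|\bV-\mathbf m\|^2\le3d$. Apply \eqref{eq:stein} to
$\bg(\mathbf w)=\E\bv_\lambda(\bv_\lambda(\mathbf w)+\bZ)$. By \eqref{eq:M},
\[
\E\ip{\bU}{\mathbf m}=\E\tr\bigl[\mathbb M_1(\bV)\,\mathbb P(\bW)\bigr]\ge0 .
\]
Since $\E\ip{\bU}{\bV}=d$, we obtain $\FF(\EE)\le\CC(\EE)+d+\frac32d$. This
proves \eqref{eq:lbadd}.

\emph{Step 2: Averaging over amplitudes.} This step is a chaining argument along
a Gaussian channel. Related bounds on the Gaussian width in terms of integrated
estimation error appear in \cite{PZ,Zadik,SubG}.

Let $\bY_t=t\bV+\mathbf B_t$, where $\mathbf B$ is a standard Brownian motion in
$\R^r$ independent of $\bW$. For $j\ge0$, put $t_j=9\cdot4^j$ and
\[
I_j=\II(\bV;\bY_{t_j}),\qquad \bV_j=\E[\bV|\bY_{t_j}],\qquad
\bU_j=\E[\bU|\bY_{t_j}],\qquad M_j=\E\|\bV-\bV_j\|^2 .
\]
The vector $\bY_t/\sqrt t$ is the channel output for the input
$\sqrt t\,\bX_\lambda$. Hence
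\begin{equation}\label{eq:IjC}
I_j\le\CC(3\cdot2^j\EE).
\end{equation}
The estimator $\bY_{t_j}/t_j$ gives $M_j\le r/t_j$. The estimator
$\frac13\bv_\lambda(\bY_9/3)$ and \eqref{eq:risk} give $M_0\le7d/9$.

Given $\bY_t$, the earlier path is independent of $\bW$. Thus $(\bV_j)$ and
$(\bU_j)$ are martingales for a common filtration, and $\bV_j\to\bV$ in $L^2$.
For $i\ge1$, let $\alpha_i$ and $\beta_i$ be the $L^2$ norms of
$\bU_i-\bU_{i-1}$ and $\bV_i-\bV_{i-1}$. Apply \eqref{eq:basic} with
$\bY'=\bY_{t_j}$ and $\mathbf m=\bV_j+\bU_j$. By orthogonality of martingale
increments,
\[
\FF(\EE)\le I_j+\tfrac12M_j+\E\ip{\bU}{\bV-\bV_j}-\tfrac12\E\|\bU_j\|^2
\le I_j+\sum_{i>j}\bigl(\tfrac12\beta_i^2+\alpha_i\beta_i\bigr)
-\tfrac12\sum_{i=1}^{j}\alpha_i^2 .
\]
Multiply by $2^{-j-1}$ and sum over $j\ge0$. The index $i$ contributes
\[
(1-2^{-i})\bigl(\tfrac12\beta_i^2+\alpha_i\beta_i\bigr)-2^{-i-1}\alpha_i^2
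\le\tfrac12(2^i-1)\beta_i^2,
\]
where we maximized over $\alpha_i$. Also,
$\sum_{i\ge1}(2^i-1)\beta_i^2=\sum_{j\ge0}2^jM_j<\infty$. With
$\Delta_j=I_j-I_{j-1}\ge0$, we obtain
\[
\FF(\EE)\le I_0+\sum_{j\ge1}2^{-j}\Delta_j+\frac12\sum_{j\ge0}2^jM_j .
\]
The I-MMSE relation \cite{GSV} states that, for any square-integrable $\bV$,
\[
\frac{d}{dt}\II(\bV;\bY_t)=\tfrac12\E\|\bV-\E[\bV|\bY_t]\|^2 .
\]
The right side is nonincreasing in $t$. So
$\Delta_j\ge\frac12(t_j-t_{j-1})M_j=\frac{27}{8}4^jM_j$, and
\begin{equation}\label{eq:chain}
\FF(\EE)\le I_0+\frac{7d}{18}+\sum_{j\ge1}c_j\Delta_j,\qquad
c_j=\frac{31}{27}\,2^{-j}.
\end{equation}

\emph{Step 3: Truncation by sparsity.} Let $\mathcal A$ be the set of nonzero
entries of $\bX_\lambda$, and let $p_i=\Pr\{i\in\mathcal A\}$. By
Lemma~\ref{lem:bpdn}, $\sum_ip_i=\E|\mathcal A|\le d\le\nT$. The function
$p\log(e/p)$ is concave and increasing on $[0,1]$, so
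\[
\mathsf H(\mathcal A)\le\sum_ip_i\log(e/p_i)\le d\log(e\nT/d).
\]
Write $I_j=\II(\mathcal A;\bY_{t_j})+\II(\bV;\bY_{t_j}|\mathcal A)$. The first
term is nondecreasing in $j$ and at most $\mathsf H(\mathcal A)$. Given
$\mathcal A$, the vector $\bV$ lies in a known subspace of dimension at most
$|\mathcal A|$, so its minimum mean-square error at time $t$ is at most
$|\mathcal A|/t$. By I-MMSE, the second term grows by at most $d\log2$ at each
step. With $\ell=\log(4e\nT/d)$, it follows that
\[
\sum_{j>J}c_j\Delta_j
\le\frac{31}{27}\bigl(2^{-J-1}\mathsf H(\mathcal A)+2^{-J}d\log2\bigr)
\le\frac{31}{54}\,2^{-J}\ell d .
\]
Choose $J=\lceil\log_2(31\ell/6)\rceil$, so that this is at most $d/9$. Then
\eqref{eq:half} and \eqref{eq:chain} give
\[
\FF(\EE/2)\le\FF(\EE)-\frac d2\le I_0+\sum_{j=1}^Jc_j\Delta_j .
\]
The right side is the average of $I_0,\dots,I_J$ with the nonnegative weights
$1-c_1,\ c_1-c_2,\ \dots,\ c_{J-1}-c_J,\ c_J$. The same average of the
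amplitudes $3\cdot2^j$ is $3+\frac{31}{18}J$. By \eqref{eq:IjC} and the
concavity of $\CC$,
\begin{equation}\label{eq:J}
\FF(\EE/2)\le\CC\Bigl(\bigl(6+\tfrac{31}{9}J\bigr)\EE/2\Bigr).
\end{equation}

\emph{Step 4: Removing the dependence on $d$.} Take $\bx=\mathbf 0$ in
\eqref{eq:risk}. Since $\DD_\lambda$ lies in a half-space
$\{\ip{\bh_i}{\bu}\le\lambda\}$ with $\|\bh_i\|=1$, we get
$d\ge\E[((Z_1-\lambda)^+)^2]$. If $\lambda\le1$, this is at least
$2Q(1)-(2\pi e)^{-1/2}>0.07$. If $\lambda>1$, then $d=\lambda\EE\ge\EE$.

So if $\EE\ge1/(128\nT)$, then $d\ge1/(128\nT)$ and
$\ell\le\log(512e\nT^2)\le2\log(40\nT)$. In that case
\[
6+\tfrac{31}{9}J\le6+\tfrac{31}{9}\log_2\bigl(\tfrac{62}{3}\log(40\nT)\bigr)
\le22+5\log\log(40\nT)=a .
\]
By \eqref{eq:J}, $\FF(\EE')\le\CC(a\EE')$ for all $\EE'\ge1/(256\nT)$.

For $\EE'<1/(256\nT)$ we use Lemma~\ref{lem:small}. With $\tau=0$,
\eqref{eq:ook} gives $\CC(s)\ge s\sqrt{\log(1/s)/32}$ for $s\le1/16$. Since
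$2^{16}e\nT(\EE')^3\le1$,
\[
\CC(a\EE')\ge\CC(16\EE')\ge\EE'\sqrt{8\log\frac{1}{16\EE'}}
\ge\EE'\sqrt{2\log\frac{e\nT}{\EE'}}\ge\FF(\EE').
\]
This completes the proof of \eqref{eq:lbpow}.

\subsection{Proof of Theorem~\ref{thm:ub}}

Fix any $\lambda>0$, let $\Theta=\sum_k\theta^kb_k(\lambda)$, and define
\[
R(\by)=\frac{1}{(2\pi)^{r/2}\Theta}
\exp\Bigl(-\tfrac12\ip{\by}{\bu_\lambda(\by)}-\tfrac12k_\lambda(\by)\Bigr).
\]
By \eqref{eq:scale} with $\alpha=\frac12$, this is a probability density. Its
jumps by a factor $\sqrt e$ extend a device used for scalar channels in
\cite{McKellips,TKB}.

For a fixed input $\bx$, let $\bY=\HH\bx+\bZ$. Gaussian integration by parts
gives $\E\ip{\bZ}{\bu_\lambda(\bY)}=r-\E k_\lambda(\bY)$. Therefore
\begin{align*}
\mathsf D\bigl(\mathcal N(\HH\bx,\mathbb I)\,\|\,R\bigr)
&=\log\Theta-\tfrac r2+\tfrac12\E\ip{\HH\bx+\bZ}{\bu_\lambda(\bY)}
+\tfrac12\E k_\lambda(\bY)\\
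&=\log\Theta+\tfrac12\E\ip{\HH\bx}{\bu_\lambda(\bY)}
\le\log\Theta+\tfrac\lambda2\|\bx\|_1,
\end{align*}
where the last step is \eqref{eq:dual}. Mutual information is at most the
average of the left side over the input. Hence $\CC\le\GG$, and $\GG\le\FF$ is
part of \eqref{eq:GF}.

\subsection{Proof of Theorem~\ref{thm:high}}

By \eqref{eq:lbadd}, $\CC-\CC_\infty\ge\Gamma$. We have
$r\log\theta=r\log2-r/2$ and $\CC_\infty(\EE)=\CC_\infty(\EE/2)+r\log2$. So
\eqref{eq:GF} gives $\GG(\EE)-\CC_\infty(\EE)\le\Gamma(\EE/2)$. Halving $\EE$
doubles $\rho$. It therefore suffices to prove that, for all $\EE$,
\begin{equation}\label{eq:goal}
\frac{\min\{1,\rho^2\}}{11}\le\Gamma(\EE)\le\sqrt{\frac\pi2}\,\rho+\frac{\rho^2}{2},
\qquad \Gamma(\EE/2)\le4\Gamma(\EE).
\end{equation}
Substituting $\lambda=tr/\EE$ in \eqref{eq:FG} gives
\begin{equation}\label{eq:Gamma}
\Gamma(\EE)=\inf_{t>0}\bigl\{r(t-1-\log t)+\Omega(tr/\EE)\bigr\},\qquad
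\Omega(\lambda)=\log\Bigl(\frac{\lambda^r}{r!\,V_\PP}
\int e^{-\psi_\lambda(\by)}\,d\by\Bigr).
\end{equation}
For $s>0$ and $b\ge0$, we have \cite{Schneider}
\begin{equation}\label{eq:steiner}
s^rV_\PP+bs^{r-1}S_\PP\le\Vol_r(s\PP+b\mathcal B)
\le V_\PP\Bigl(s+\frac{bS_\PP}{rV_\PP}\Bigr)^r .
\end{equation}
The left side consists of the first two terms of Steiner's formula. The right
side follows because $\Vol_r(s\PP+b\mathcal B)^{1/r}$ is concave in $b$, by the
Brunn--Minkowski inequality. Below, $T$ is exponential with mean $1/\lambda$.

\emph{Lower bound.} Fix $b\ge0$. If $\by\in s\PP+b\mathcal B$, then
$\psi_\lambda(\by)\le\lambda s+b^2/2$. Thus
$\Pr\{\by\in T\PP+b\mathcal B\}\le e^{b^2/2-\psi_\lambda(\by)}$. Integrating over
$\by$ and using \eqref{eq:steiner}, we get
\begin{equation}\label{eq:Omlow}
\Omega(tr/\EE)\ge\log(1+bt\rho)-b^2/2 .
\end{equation}
In particular, $\Omega\ge0$. For $t\le\frac12$, the expression minimized in
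\eqref{eq:Gamma} is therefore at least $\log2-\frac12>\frac1{11}$. For
$t>\frac12$, let $\rho_1=\min\{1,\rho\}$ and take $b=\rho_1/2$ in
\eqref{eq:Omlow}. The expression is then at least
\[
\log(1+\rho_1^2/4)-\rho_1^2/8\ge\bigl(\log\tfrac54-\tfrac18\bigr)\rho_1^2
\ge\rho_1^2/11 .
\]

\emph{Upper bound.} Let $L$ be the norm of a standard Gaussian vector in $\R^2$,
independent of $T$. Then $\Pr\{L\ge b\}=e^{-b^2/2}$, and \eqref{eq:kkt} gives
\[
e^{-\psi_\lambda(\by)}
=\Pr\bigl\{T\ge\|\bx_\lambda(\by)\|_1,\ L\ge\|\bu_\lambda(\by)\|\bigr\}
\le\Pr\{\by\in T\PP+L\mathcal B\}.
\]
Integrate over $\by$ with $\lambda=r/\EE$. Apply \eqref{eq:steiner} and the
bound $\E(T+c)^r\le e^{\lambda c}r!/\lambda^r$ for $c\ge0$. This yields
\[
\Gamma(\EE)\le\Omega(r/\EE)\le\log\E e^{\rho L}\le\rho\,\E L+\rho^2/2 .
\]
The last step is Gaussian concentration for a $1$-Lipschitz function, and
$\E L=\sqrt{\pi/2}$.

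\emph{The factor four.} Rescaling $\bx$ and $\by$ by $\lambda$ gives
\[
e^{\Omega(\lambda)}=\frac{1}{r!\,V_\PP}\int\exp\Bigl(-\min_{\bx\in\R_+^{\nT}}
\Bigl\{\frac{\|\by-\HH\bx\|^2}{2\lambda^2}+\|\bx\|_1\Bigr\}\Bigr)d\by .
\]
The expression in braces is jointly convex in $(\bx,\by,\lambda^2)$, so the
integrand is log-concave in $(\by,\lambda^2)$. Marginals of log-concave
functions are log-concave \cite{Prekopa}. Hence $\Omega$ is a nonnegative
concave function of $\lambda^2\in(0,\infty)$, which implies
$\Omega(2\lambda)\le4\Omega(\lambda)$. Since $t-1-\log t\ge0$,
\eqref{eq:Gamma} gives $\Gamma(\EE/2)\le4\Gamma(\EE)$. This proves
\eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:low}}

By Theorem~\ref{thm:ub} and Lemma~\ref{lem:small}, for every $\tau\ge0$,
\[
\frac{1-Q(\tau)}{\sqrt2}
\le\liminf_{\EE\to0}\frac{\CC(\EE)}{\EE\sqrt{\log(1/\EE)}}
\le\limsup_{\EE\to0}\frac{\GG(\EE)}{\EE\sqrt{\log(1/\EE)}}\le\frac1{\sqrt2}.
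\]
Letting $\tau\to\infty$ and undoing the normalization $h_{\max}=1$ proves the
theorem.

\begin{thebibliography}{99}

\bibitem{LMW} A. Lapidoth, S. M. Moser, and M. A. Wigger, ``On the capacity of
free-space optical intensity channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~55, no.~10, pp.~4449--4461, 2009.

\bibitem{Li25} L. Li, ``Low-SNR asymptotic capacity of two types of optical
wireless channels under average-intensity constraints,'' \emph{IEEE Trans. Inf.
Theory}, vol.~71, no.~10, pp.~7504--7517, 2025.

\bibitem{MMWW} S. M. Moser, M. Mylonakis, L. Wang, and M. Wigger, ``Asymptotic
capacity results for MIMO wireless optical communication,'' in \emph{Proc. IEEE
Int. Symp. Inf. Theory}, 2017, pp.~536--540.

\bibitem{CRA} A. Chaaban, Z. Rezki, and M.-S. Alouini, ``Capacity bounds and
high-SNR capacity of MIMO intensity-modulation optical channels,'' \emph{IEEE
Trans. Wireless Commun.}, vol.~17, no.~5, pp.~3003--3017, 2018.

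\bibitem{LMWW} L. Li, S. M. Moser, L. Wang, and M. Wigger, ``On the capacity of
MIMO optical wireless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66,
no.~9, pp.~5660--5682, 2020.

\bibitem{Yang} S. Yang, L. Xia, L. Li, J. Wang, T. Jiang, Y. Wang, Y. Li, H. He,
Q. Wang, and G. Liu, ``Capacity bounds and high-SNR characterization for
MIMO-OWC channels under average-power constraint,'' arXiv:2606.29332, June 2026.
Also listed as ``A geometric characterization of MIMO optical wireless channel
capacity under a total average-power constraint.'' Our citations refer to the
text with the first title.

\bibitem{CDS} S. S. Chen, D. L. Donoho, and M. A. Saunders, ``Atomic
decomposition by basis pursuit,'' \emph{SIAM J. Sci. Comput.}, vol.~20, no.~1,
pp.~33--61, 1998.

\bibitem{Grunwald} P. D. Gr\"unwald, \emph{The Minimum Description Length
Principle}. MIT Press, 2007.

\bibitem{MY} K. Miyaguchi and K. Yamanishi, ``Adaptive minimax regret against
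smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope
complexity,'' arXiv:1810.03825, 2018.

\bibitem{Mourtada} J. Mourtada, ``Universal coding, intrinsic volumes, and
metric complexity,'' \emph{J. Eur. Math. Soc.}, 2025; arXiv:2303.07279.

\bibitem{TT} R. J. Tibshirani and J. Taylor, ``Degrees of freedom in lasso
problems,'' \emph{Ann. Statist.}, vol.~40, no.~2, pp.~1198--1232, 2012.

\bibitem{LNP} M. Ledoux, I. Nourdin, and G. Peccati, ``Stein's method,
logarithmic Sobolev and transport inequalities,'' \emph{Geom. Funct. Anal.},
vol.~25, pp.~256--306, 2015.

\bibitem{Fathi} M. Fathi, ``Stein kernels and moment maps,'' \emph{Ann.
Probab.}, vol.~47, no.~4, pp.~2172--2185, 2019.

\bibitem{PZ} R. Pathak and N. Zhivotovskiy, ``Gaussian width of convex sets via
integral decompositions, projections, and the distribution of intrinsic
volumes,'' arXiv:2603.02714, 2026.

\bibitem{Zadik} I. Zadik, ``A Bayesian proof and interpretation of Talagrand's
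majorizing measure theorem,'' arXiv:2605.30321, 2026.

\bibitem{SubG} ``Information, estimation and the sub-Gaussian comparison
theorem,'' arXiv:2612.31552, 2026.

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{McKellips} A. L. McKellips, ``Simple tight bounds on capacity for the
peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2004, p.~348.

\bibitem{TKB} A. Thangaraj, G. Kramer, and G. B\"ocherer, ``Capacity bounds for
discrete-time, amplitude-constrained, additive white Gaussian noise channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4172--4182, 2017.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski
Theory}, 2nd ed. Cambridge Univ. Press, 2014.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and
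functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.

\end{thebibliography}
\end{document}
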